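\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\V}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\M}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\bO}{\mathbf O}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ts}{\mathrm{ts}}
\newcommand{\MP}{\mathrm{mp}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
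\newcommand{\ip}[1]{\langle #1\rangle}

\title{Generalization Error of Generalized Linear Models:\\
A Short Proof by Reflections in Reverse Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emami, Sahraee-Ardakan, Pandit, Rangan and Fletcher (2020) gave formulas for the estimation and generalization error of high-dimensional generalized linear models, allowing correlated features, train--test mismatch and non-convex objectives. Their proof imports a state evolution theorem, which is proved by conditioning Haar matrices on the history of an algorithm. We give a short, self-contained proof that runs in the other direction. We sample the Gaussian limit first and then build exactly Haar matrices that reproduce it, using one reflection for each Gaussian vector, from the last to the first. The published statement omits a bias factor and is false without it. We prove the corrected statement and make explicit the regularity conditions that state evolution uses.
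\end{abstract}

\section{Introduction}

For some random designs, the error that a fitted model makes on fresh data can be computed exactly in high dimensions. A basic case is the generalized linear model (GLM) $y=\phi_\out(\X w^0,d)$, with data matrix $\X\in\R^{N\times p}$, true weights $w^0$, noise $d$, and a link $\phi_\out$ acting on each coordinate. The weights are fitted by minimizing
\begin{equation}\label{eq:erm}
F_\out(y,\X w)+F_\inn(w),\qquad
F_\out(y,z)=\sum_i f_\out(y_i,z_i),\quad F_\inn(w)=\sum_j f_\inn(w_j).
\end{equation}
Emami et al.\ \cite[Theorem 1]{E} describe the empirical law and the test error of the estimate $\hat w$ when $N$ and $p$ grow proportionally. Convexity is not assumed. Instead, $\hat w$ is the limit of multi-layer vector approximate message passing (ML-VAMP). The substance of their proof is the \emph{state evolution} (SE) theorem for this algorithm, which they take from \cite{P20}.

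\paragraph{Summary of Contributions.}
We prove their theorem, including the SE, from textbook facts. The SE is obtained as follows.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item We sample the SE variables independently in each coordinate. No matrix is involved, so the law of large numbers describes this sample.
\item By Stein's identity, the sampled inputs and outputs of each orthogonal matrix have the same limiting inner products.
\item We reflect a Haar matrix until it maps these inputs to these outputs. When the reflections are applied in \emph{reverse} order of time, the matrix stays exactly Haar (Lemma~\ref{lem:reflect}).
\item The sample now nearly satisfies the recursion of the algorithm. By Lipschitz continuity it is close to the true iterates.
\end{enumerate}
We never compute the law of a Haar matrix under linear constraints, invert an empirical Gram matrix, or estimate a projection on past iterates. Singular covariances need no separate treatment, and the induction along the algorithm is deterministic.

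The theorem cannot be proved exactly as printed. Its formula $\prox(W^0+Q)$ must read $\prox(\mu W^0+Q)$, and its strict positivity claims and its average over training data need provisos. We also state a condition under which the algorithm's averaged derivatives converge. Section~\ref{sec:main} lists these differences and Section~\ref{sec:ex} gives counterexamples.

\paragraph{Prior Work.}
For convex objectives, formulas of this kind follow from Gaussian min--max comparison \cite{TAH,Lou}. Non-convex GLMs are studied in \cite{Vil} and, with discontinuous proximal maps but a quadratic loss or regularizer, in \cite{LAP}. The bias factor is not our discovery. It appears for logistic regression in \cite{SC} and in the SE of mismatched VAMP in \cite{TK,GAK,LAP}.

\paragraph{Approximate Message Passing.}
The usual proof of SE is the conditioning method of Bolthausen \cite{Bol} and Bayati and Montanari \cite{BM}, adapted to Haar matrices in \cite{RSF,Tak,P20,Fan}. Diagram expansions give another route \cite{GJKP}.

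Two lines of work are closest to ours. The first is Lu's Householder Dice \cite{Lu}, which builds on the classical generation of Haar matrices by reflections \cite{Ste}. It reveals the matrix forward in time, on shrinking subspaces determined by the true iterates. This gives an exact matrix-free recursion, which must then be compared with its limit, as in \cite{Cak}. The second is the coupling of Reeves \cite{Ree} for Gaussian matrices. From it we take the plan of comparing the algorithm with a sampled ideal process and finishing by Lipschitz stability. A comparison with Gaussian copies through the conditional Haar law appears in \cite{Proj}.

The orthogonality in step (ii) is the design principle of \cite{MaP,RSF}, and our fixed-point calculation follows \cite{P19}. To our knowledge, the reverse-time construction in step (iii) is new.

\section{Generalization Error: The Model}\label{sec:model}

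The model is that of \cite[Section 2]{E}. For $x,x'\in\R^n$ put $\ip{x,x'}=x\T x'/n$ and $|x|^2=\ip{x,x}$. We write $x\Rightarrow X$ if, almost surely, the empirical law of the coordinates of $x$ converges to the law of $X$ in the Wasserstein metric $W_2$. This is the $PL(2)$ convergence of \cite{E}. We use the same notation for tuples of vectors.

\medskip\noindent\textbf{Large system limit:}
We let $N\to\infty$ with $p/N\to\beta\in(0,\infty)$, and assume
\[
w^0\Rightarrow W^0,\qquad d\Rightarrow D,\qquad (s_\tr,s_\ts)\Rightarrow(S_\tr,S_\ts).
\]
The vectors $s_\tr,s_\ts\in\R^p$ describe the training and test covariances. Their entries are non-negative and uniformly bounded.

\medskip\noindent\textbf{Training data:}
Let $\X=\mathbf\Omega\bS_1\V_0$, where $\bS_1=\diag(s_\tr)$, $\V_0$ is Haar orthogonal, and $\mathbf\Omega$ has i.i.d.\ $\cN(0,1/p)$ entries. The matrices $\mathbf\Omega$ and $\V_0$ are independent of each other and of the vectors above. Take a singular value decomposition $\mathbf\Omega=\V_2\bS_2\V_1$ with independent factors and $\V_1,\V_2$ Haar. Let $s_\MP$ be the singular values, padded with zeros. Its first $p$ entries converge empirically to a variable $S_\MP^-$, and its first $N$ entries to a variable $S^+_\MP$ \cite{MarP}. Almost surely, they are bounded by a constant for large $N$ \cite{Gem}.

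\medskip\noindent\textbf{Test data:}
Independently, draw $\omega\sim\cN(0,\mathbf I_p/p)$ and $d_\ts\sim D$, and set $x_\ts=\V_0\T\diag(s_\ts)\omega$.

\medskip\noindent\textbf{Generalization error:}
For a test loss $f_\ts$ and a postulated link $\phi$, define
\[
\psi(z,\hat z,d)=f_\ts\big(\phi_\out(z,d),\phi(\hat z)\big),\qquad
\mathcal E_N=\E_{\omega,d_\ts}\,\psi(x_\ts\T w^0,x_\ts\T\hat w,d_\ts).
\]

\section{ML-VAMP for GLM Learning}\label{sec:alg}

\paragraph{Multi-Layer Representation.}
The responses are produced by the chain
\begin{equation}\label{eq:true}
z^0_0=w^0,\qquad p^0_\ell=\V_\ell z^0_\ell\ \ (\ell=0,1,2),\qquad
z^0_\ell=\bS_\ell p^0_{\ell-1}\ \ (\ell=1,2),\qquad y=\phi_\out(p^0_2,d).
\end{equation}
We say that vectors with index $\ell$ lie on \emph{edge} $\ell$. Their length is $n_\ell$, where $n_0=n_1=p$ and $n_2=N$. Minimizing \eqref{eq:erm} is equivalent to
\begin{equation}\label{eq:con}
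\min\ F_\inn(z_0)+F_\out(y,p_2)\quad\text{subject to}\quad p_\ell=\V_\ell z_\ell,\quad z_\ell=\bS_\ell p_{\ell-1}.
\end{equation}

\paragraph{Denoisers and Iteration.}
Let $\prox_{f/\gamma}(r)=\argmin_x f(x)+\frac\gamma2(x-r)^2$. The outer denoisers are
\[
g_0^+(r,\gamma)=\prox_{f_\inn/\gamma}(r),\qquad g_3^-(r,y,\gamma)=\prox_{f_\out(y,\cdot)/\gamma}(r).
\]
For $\ell=1,2$, the pair $(g^-_\ell,g^+_\ell)$ is the minimizer $(p,z)$ of $\gamma^+\|p-r^+\|^2+\gamma^-\|z-r^-\|^2$ subject to $z=\bS_\ell p$. In a coordinate where $\bS_\ell$ has diagonal entry $s$,
\begin{equation}\label{eq:lin}
g^-_\ell=\frac{\gamma^+r^++s\gamma^-r^-}{\gamma^++s^2\gamma^-},\qquad g^+_\ell=s\,g^-_\ell .
\end{equation}
For $\ell=2$ and coordinates beyond $\min(N,p)$ we have $s=0$, so the missing argument does not enter.

\begin{algo}[{\cite[Algorithm 1]{E}}]\label{alg}
Start from $r^-_{0\ell}=0$ and constants $\gamma^-_{0\ell}>0$. For $k=0,1,\dots$, make a forward pass over $\ell=0,1,2$,
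\begin{gather*}
\hat z_{k\ell}=g^+_\ell(r^+_{k,\ell-1},r^-_{k\ell}),\qquad
\alpha^+_{k\ell}=\ip{\partial\hat z_{k\ell}/\partial r^-_{k\ell}},\\
u^+_{k\ell}=\frac{\hat z_{k\ell}-\alpha^+_{k\ell}r^-_{k\ell}}{1-\alpha^+_{k\ell}},\qquad
r^+_{k\ell}=\V_\ell u^+_{k\ell},\qquad
\gamma^+_{k\ell}=\Big(\frac1{\alpha^+_{k\ell}}-1\Big)\gamma^-_{k\ell},
\end{gather*}
and then a backward pass over $\ell=2,1,0$,
\begin{gather*}
\hat p_{k\ell}=g^-_{\ell+1}(r^+_{k\ell},r^-_{k+1,\ell+1}),\qquad
\alpha^-_{k\ell}=\ip{\partial\hat p_{k\ell}/\partial r^+_{k\ell}},\\
u^-_{k\ell}=\frac{\hat p_{k\ell}-\alpha^-_{k\ell}r^+_{k\ell}}{1-\alpha^-_{k\ell}},\qquad
r^-_{k+1,\ell}=\V_\ell\T u^-_{k\ell},\qquad
\gamma^-_{k+1,\ell}=\Big(\frac1{\alpha^-_{k\ell}}-1\Big)\gamma^+_{k\ell}.
\end{gather*}
\end{algo}

Each message $r$ enters a denoiser together with the \emph{precision} $\gamma$ that has the same indices. For $g_0^+$ the first argument is absent, and for $g_3^-$ the second is $y$. The bracket $\ip{\cdot}$ averages the coordinatewise derivatives. Where a derivative does not exist, any fixed Borel convention bounded by the Lipschitz constant may be used.

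\paragraph{State Evolution.}
The SE is \eqref{eq:true} and Algorithm~\ref{alg} run on scalar random variables. Vectors become capital letters, averages become expectations, and $\alpha,\gamma$ become constants $\bar\alpha,\bar\gamma$. The data
\[
(\xi_0,\xi_1,\xi_2,\xi_3)=\big(w^0,(s_\tr,s_\ts),s_\MP,d\big)
\]
are replaced by their limits $\Xi_0,\dots,\Xi_3$. In expectations on edge 1, $\Xi_2$ has the law of $S^-_\MP$, and on edge 2 that of $S^+_\MP$. The three products with $\V_\ell$ or $\V_\ell\T$ are replaced by
\begin{equation}\label{eq:se}
P^0_\ell=\cG^+_\ell Z^0_\ell,\qquad R^+_{k\ell}=\cG^+_\ell U^+_{k\ell},\qquad
R^-_{k+1,\ell}=\mu_{k+1,\ell}Z^0_\ell+Q_{k+1,\ell},
\end{equation}
where
\begin{equation}\label{eq:mu}
\mu_{k+1,\ell}=\frac{\E[U^-_{k\ell}P^0_\ell]}{\E(P^0_\ell)^2},\qquad
Q_{k+1,\ell}=\cG^-_\ell\big(U^-_{k\ell}-\mu_{k+1,\ell}P^0_\ell\big).
\end{equation}
We take $\mu_{k+1,\ell}=1$ if $P^0_\ell=0$, and start from $\mu_{0\ell}=0$, $Q_{0\ell}=0$.

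The $\cG^\pm_\ell$ are six \emph{Gaussian maps}, independent of each other and of the $\Xi_j$. The values of such a map are centered and jointly Gaussian, with $\E[\cG A\cdot\cG A']=\E[AA']$. They are constructed in Appendix~\ref{app:se}. Each SE variable involves at most one $\Xi_j$, so no joint law of the $\Xi_j$ is needed. To compute the SE one only tracks $\bar\gamma^\pm_{k\ell}$, $\mu_{k\ell}$, $\tau_{k\ell}=\E Q_{k\ell}^2$ and the $2\times2$ covariance of $(P^0_\ell,R^+_{k\ell})$.

\section{Main Result}\label{sec:main}

A function $g(x,\gamma)$ is \emph{uniformly Lipschitz} in $x$ at $\bar\gamma$ if, for all $x,x'$ and all $\gamma,\gamma'$ near $\bar\gamma$,
\[
|g(x,\gamma)-g(x',\gamma')|\le C\|x-x'\|+C(1+\|x\|)\,\|\gamma-\gamma'\|.
\]

\begin{assumption}\label{as:1}
(a) The maps $g_0^+$ and $g_3^-$ are uniformly Lipschitz, in $r$ and in $(r,y)$, at every point of open sets $\Gamma_\inn$ and $\Gamma_\out$ of positive precisions, respectively.
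(b) The link $\phi_\out$ is Lipschitz, and $|\psi(x)-\psi(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|$.
\end{assumption}

\begin{assumption}\label{as:2}
Let $x_k$ be any output of Algorithm~\ref{alg} at iteration $k$, a precision being regarded as a constant vector. Almost surely, $x=\lim_k x_k$ exists for each $N$, and $\lim_k\limsup_N|x_k-x|=0$.
\end{assumption}

The estimate is $\hat w=\lim_k\hat z_{k0}$. Call the precisions $\gamma^\pm_\ell$ \emph{admissible} if they are positive, $\gamma^-_0\in\Gamma_\inn$ and $\gamma^+_2\in\Gamma_\out$.

\begin{assumption}[The SE is well posed]\label{as:3}
(a) The precisions of the SE are admissible. So are the limits as $k\to\infty$, when they exist, of the precisions of the SE and of the algorithm.
(b) For each $k$, with probability one, $\partial_rg_0^+$ is continuous at $(R^-_{k0},\bar\gamma^-_{k0})$ and $\partial_rg_3^-$ is continuous at $(R^+_{k2},Y,\bar\gamma^+_{k2})$.
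\end{assumption}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, under Assumptions~\ref{as:1}--\ref{as:3}, the limits
\[
\mu=\lim_k\mu_{k0},\quad \tau=\lim_k\tau_{k0},\quad \bar\gamma=\lim_k\bar\gamma^-_{k0}>0,\quad
\M=\lim_k\E\big[S_\ts^2\,(P^0_0,\hat P_{k0})\T(P^0_0,\hat P_{k0})\big]
\]
exist, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item The fixed points of Algorithm~\ref{alg}, and the limit in Assumption~\ref{as:2}, satisfy the KKT conditions of \eqref{eq:con}. In particular, $\hat w$ is a stationary point of \eqref{eq:erm}.
\item With $Q\sim\cN(0,\tau)$ independent of $W^0$,
\[
(w^0,\hat w)\Rightarrow\big(W^0,\ \prox_{f_\inn/\bar\gamma}(\mu W^0+Q)\big).
\]
\item With $(Z_\ts,\hat Z_\ts)\sim\cN(0,\M)$ independent of $D$, almost surely
\[
\mathcal E_N\to\E f_\ts\big(\phi_\out(Z_\ts,D),\phi(\hat Z_\ts)\big).
\]
The mean $\E\,\mathcal E_N$ has the same limit if $(\mathcal E_N)$ is uniformly integrable. This holds if $\psi$ is bounded or if $|w^0|^2+|\hat w|^2$ is uniformly integrable.
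\end{enumerate}
\end{theorem}

The conclusion differs from the one printed in \cite{E} in three ways, each forced by an example in Section~\ref{sec:ex}.
\begin{itemize}[itemsep=0pt]
\item The printed part (b) has $\mu=1$. We recover this for additive noise and any loss that depends only on the residual (Proposition~\ref{prop}).
\item The printed theorem asserts $\tau>0$ and $\M\succ0$. Proposition~\ref{prop} proves this outside degenerate cases.
\item The printed part (c) takes the mean over training data with no integrability condition.
\end{itemize}

\paragraph{Remarks on Assumptions.}
Assumptions~\ref{as:1} and~\ref{as:2} are those of \cite{E}. Like the proofs there, we count the precisions among the outputs and read boundedness of the spectra as a bound on their entries.

Assumption~\ref{as:3} is not in the printed statement. Its part (a) is used in the original proof. Positivity of the SE precisions is the hypothesis $\bar\alpha^\pm_{k\ell}\in(0,1)$ of \cite[Theorem 2]{E}, and \cite[Appendix E]{E} uses continuity of the denoisers at the limiting precisions.

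Part (b) is an addition. We use it only to show that $\alpha^\pm_{k\ell}\to\bar\alpha^\pm_{k\ell}$. The original proof also relies on this convergence, which can fail under Assumption~\ref{as:1} alone (Section~\ref{sec:ex}). Our proof works whenever the convergence holds, for whatever reason, and we make no claim when it fails. The condition is weaker than the Lipschitz derivative assumed for VAMP in \cite[Theorem 1]{RSF} and \cite[Theorem 1]{FSSR}. It holds for $C^2$ losses and regularizers, and for piecewise $C^1$ denoisers when the SE inputs put no mass on the kinks. It is not needed if the algorithm is run with $\bar\alpha$ in place of $\alpha$.

\section{Examples}\label{sec:ex}

Throughout this section $p=N$, $s_\tr=s_\ts=\mathbf 1$ and $f_\inn(w)=w^2/2$. Then $r^+_{k0}=r^+_{k1}=0$ and $\gamma^+_{k0}=\gamma^+_{k1}=1$ for all $k$.

\paragraph{The Bias Factor.}
Take $w^0=\mathbf 1$, $d=0$, $\phi_\out(z,d)=-z$ and $f_\out(y,z)=(y-z)^2/2$. Then $u^-_{k2}=y$ and $\gamma^-_{k+1,2}=1$ for all $k$, so every output is constant for $k\ge1$. All three assumptions hold for a squared test loss with Lipschitz $\phi$. The estimate is the ridge solution $\hat w=-(\X\T\X+\mathbf I)^{-1}\X\T\X w^0$, so $\ip{w^0,\hat w}\le0$. With $\mu=1$, part (b) would give $\ip{w^0,\hat w}\to\bar\gamma/(1+\bar\gamma)>0$. Thus no choice of constants makes the printed part (b) true.

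\paragraph{Positivity and Integrability.}
In the same example, use the squared test loss with $\phi=0$, so that $\mathcal E_N=|w^0|^2$. Taking $w^0=0$ gives $\hat w=0$, which rules out both $\tau>0$ and $\M\succ0$. Alternatively, multiply $w^0=\mathbf 1$ by $2^N$ on an independent event of probability $2^{-N}$. No almost sure hypothesis changes, but $\E\,\mathcal E_N\to\infty$.

\paragraph{Averaged Derivatives.}
Take $y=d$ with $d_i=(-1)^N/N$, and $f_\out(y,z)=(z-y)^2+\max(z-y,0)^2$. The denoisers are uniformly Lipschitz, $r^+_{02}=0$, and $\gamma=\gamma^+_{02}$ has a positive limit. But $\alpha^-_{02}$ equals $\gamma/(\gamma+2)$ for even $N$ and $\gamma/(\gamma+4)$ for odd $N$. No SE describes this run.

\section{Conclusions}

State evolution for ML-VAMP follows once a sample of its limit is known to be consistent with Haar matrices. Stein's identity supplies the required inner products, and reflections in reverse time supply the matrices. The error formulas then follow from completeness of $W_2$. The appendices contain the whole proof.

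\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Commun. Math. Phys.} 325, 2014.
\bibitem{Cak} B. \c{C}akmak, H. Yan, A. Fengler, G. Caire and L. Liu. An orthogonal approximate message passing framework for multiuser communications. arXiv:2606.26777.
\bibitem{E} M. Emami, M. Sahraee-Ardakan, P. Pandit, S. Rangan and A. K. Fletcher. Generalization error of generalized linear models in high dimensions. \emph{ICML}, 2020. arXiv:2005.00180.
\bibitem{Fan} Z. Fan. Approximate message passing algorithms for rotationally invariant matrices. \emph{Ann. Statist.} 50, 2022.
\bibitem{FSSR} A. K. Fletcher, M. Sahraee-Ardakan, P. Schniter and S. Rangan. Rigorous dynamics and consistent estimation in arbitrarily conditioned linear systems. arXiv:1706.06054.
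\bibitem{Gem} S. Geman. A limit theorem for the norm of random matrices. \emph{Ann. Probab.} 8, 1980.
\bibitem{GAK} C. Gerbelot, A. Abbara and F. Krzakala. Asymptotic errors for teacher-student convex generalized linear models (or: how to prove Kabashima's replica formula). arXiv:2006.06581.
\bibitem{GJKP} N. Gorini, C. Jones, D. Kunisky and L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
\bibitem{LAP} S. X. Liu, T. Adhikari and P. Pandit. Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.
\bibitem{Lou} B. Loureiro, C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. M\'ezard and L. Zdeborov\'a. Learning curves of generic features maps for realistic datasets with a teacher-student model. \emph{NeurIPS}, 2021.
\bibitem{Lu} Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464.
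\bibitem{MaP} J. Ma and L. Ping. Orthogonal AMP. \emph{IEEE Access} 5, 2017.
\bibitem{MarP} V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 1967.
\bibitem{P19} P. Pandit, M. Sahraee, A. K. Fletcher and S. Rangan. Asymptotics of MAP inference in deep networks. arXiv:1903.01293.
\bibitem{P20} P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter and A. K. Fletcher. Inference with deep generative priors in high dimensions. arXiv:1911.03409.
\bibitem{Proj} \emph{A projection criterion for Gaussian phase transitions in basis pursuit.} arXiv:2612.44452.
\bibitem{RSF} S. Rangan, P. Schniter and A. K. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{Ree} G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.
\bibitem{Ste} G. W. Stewart. The efficient generation of random orthogonal matrices with an application to condition estimators. \emph{SIAM J. Numer. Anal.} 17, 1980.
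\bibitem{SC} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS} 116, 2019.
\bibitem{TK} T. Takahashi and Y. Kabashima. Macroscopic analysis of vector approximate message passing in a model mismatch setting. arXiv:2001.02824.
\bibitem{Tak} K. Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. \emph{IEEE Trans. Inf. Theory} 66, 2020.
\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{V} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Vil} M. Vilucchio, Y. Dandi, C. Gerbelot and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.
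\end{thebibliography}

\appendix

\section{Empirical Convergence}

We use the following facts \cite[Chapter 6]{V}. The metric $W_2$ is complete. Convergence in $W_2$ is equivalent to weak convergence together with convergence of the second moment. It is also equivalent to convergence of the integrals of all continuous functions of at most quadratic growth. Hence continuous maps of at most linear growth preserve it.

The empirical laws of $x$ and $x'$ are within $W_2$-distance $|x-x'|$. We write $x\approx x'$ if $|x-x'|\to0$ almost surely as $N\to\infty$.

\begin{lemma}\label{lem:lln}
Let $\xi\Rightarrow\Xi$ have $n\asymp N$ coordinates, and let $b_1,\dots,b_T\in\R^n$ be standard Gaussian vectors, independent of each other and of $\xi$. Then $(\xi,b_1,\dots,b_T)\Rightarrow(\Xi,B)$, where $B\sim\cN(0,\mathbf I_T)$ is independent of $\Xi$.
\end{lemma}

\begin{proof}
Let $h$ be bounded and Lipschitz, and put $\bar h(x)=\E h(x,B)$. By Hoeffding's inequality given $\xi$, the empirical mean of $h$ differs from $\frac1n\sum_i\bar h(\xi_i)$ by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2n}$. By Borel--Cantelli it therefore tends to $\E\bar h(\Xi)$. Countably many $h$ give weak convergence. Second moments converge by the hypothesis on $\xi$ and the chi-square tail bound.
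\end{proof}

\section{Haar Matrices with Prescribed Values}

Fix $T$, and give each time $t\le T$ an edge $\ell(t)$ and a direction, forward or backward. For each $N$, let $\cF_0\subset\dots\subset\cF_T$ be $\sigma$-fields and let $a_t,b_t\in\R^{n_{\ell(t)}}$. Suppose that $a_t$ is $\cF_{t-1}$-measurable, while $b_t$ is $\cF_t$-measurable, standard Gaussian and independent of $\cF_{t-1}$. Put $(x_t,x_t')=(a_t,b_t)$ for forward $t$, and $(x_t,x'_t)=(b_t,a_t)$ for backward $t$.

\begin{lemma}\label{lem:reflect}
Suppose that, for all $s,t$ on the same edge, almost surely
\begin{equation}\label{eq:gram}
\ip{x_s,x_t}\to\delta_{st}\qquad\text{and}\qquad\ip{x'_s,x'_t}\to\delta_{st}.
\end{equation}
Then, on an enlarged probability space, there are independent Haar matrices $\V_0,\V_1,\V_2$, independent of $\cF_0$, such that $\V_{\ell(t)}x_t\approx x'_t$ for every $t$.
\end{lemma}

\begin{proof}
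Start with three independent Haar matrices, independent of $\cF_T$. We update them for $t=T,T-1,\dots,1$, maintaining two properties before step $t$:
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item the matrices are independent, Haar, and independent of $\cF_t$;
\item $\V_{\ell(s)}x_s\approx x'_s$ for all $s>t$.
\end{enumerate}
For $t=0$ these are the claim. Transposing a matrix exchanges the roles of $x$ and $x'$, so it suffices to treat a forward step. Replace $\V=\V_{\ell(t)}$ by
\[
\V'=\Big(\mathbf I-2\,\frac{vv\T}{v\T v}\Big)\V,\qquad v=\frac{\V a_t}{|a_t|}-\frac{b_t}{|b_t|},
\]
and leave it unchanged if this is undefined.

\emph{Property (I).} Condition on $\cF_{t-1}$ and the other two matrices. Then $a_t$ is fixed, $\V$ is Haar, and $b_t$ is an independent standard Gaussian vector. For any orthogonal $\bO$, the substitution $(\V,b_t)\mapsto(\bO\V,\bO b_t)$ preserves their law and turns $\V'$ into $\bO\V'$. So the conditional law of $\V'$ is left invariant, and is therefore Haar.

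\emph{Property (II).} Given $\cF_{t-1}$ and $\V$, the number $\ip{\V a_t/|a_t|,b_t}$ is $\cN(0,1/n_{\ell(t)})$. It tends to zero by Borel--Cantelli. As $|a_t|,|b_t|\to1$, we get $|v|^2\to2$ and $v\approx\V x_t-x'_t$. The reflection exchanges $\V a_t/|a_t|$ and $b_t/|b_t|$, so $\V'x_t\approx x'_t$. For $s>t$ on the same edge, (II) and \eqref{eq:gram} give
\[
\ip{v,\V x_s}=\ip{x_t,x_s}-\ip{x'_t,x'_s}+o(1)\to0 .
\]
Hence $\V'x_s=\V x_s-2\ip{v,\V x_s}\,v/|v|^2\approx x'_s$.
\end{proof}

\section{State Evolution of ML-VAMP}\label{app:se}

\begin{theorem}\label{thm:se}
Under Assumptions~\ref{as:1} and~\ref{as:3}, for all $k$ and $\ell$, we have $\gamma^\pm_{k\ell}\to\bar\gamma^\pm_{k\ell}$ almost surely, and
\[
(\xi_\ell,z^0_\ell,r^-_{k\ell},\hat z_{k\ell})\Rightarrow(\Xi_\ell,Z^0_\ell,R^-_{k\ell},\hat Z_{k\ell}),\qquad
(\xi_{\ell+1},p^0_\ell,r^+_{k\ell},\hat p_{k\ell})\Rightarrow(\Xi_{\ell+1},P^0_\ell,R^+_{k\ell},\hat P_{k\ell}).
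\]
\end{theorem}

\begin{proof}
Stop the SE after a fixed number of iterations.

\medskip\noindent\emph{Step 1: the Gaussian maps.}
Take i.i.d.\ standard normals $B_1,B_2,\dots$, independent of the $\Xi_j$, and run the SE in order. Each of the six maps $\cG$ keeps its own list of pairs $(A_t,B_t)$, with the $A_t$ orthonormal in $L^2$. When $\cG$ receives an argument $A$ outside the span of its $A_t$, take the next unused index $t$, let $A_t$ be the normalized Gram--Schmidt residual of $A$, and append $(A_t,B_t)$. Whether or not a pair was added, $A=\sum c_tA_t$ in $L^2$, summed over the list. Set $\cG A=\sum c_tB_t$.

This gives the required joint law using finitely many indices $t\le T$. The variable $A_t$ involves no $B_s$ with $s\ge t$. Since the singular values lie in a bounded interval, every variable is a fixed continuous function, of at most linear growth, of one $\Xi_j$ and $B_1,\dots,B_T$.

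\medskip\noindent\emph{Step 2: orthogonality.}
We claim that each argument of $\cG^\pm_\ell$ is orthogonal to each $B_t$ in the list of $\cG^\mp_\ell$. We use Stein's identity: if $(B,Q)$ is centered Gaussian and independent of $\Theta$, and $h(q,\theta)$ has linear growth and is Lipschitz in $q$ uniformly in $\theta$, then
\begin{equation}\label{eq:stein}
\E[B\,h(Q,\Theta)]=\E[BQ]\;\E[\partial_qh(Q,\Theta)].
\end{equation}
If $Q=0$, both sides vanish whatever convention defines $\partial_qh$.

The argument $Z^0_\ell$ is independent of the Gaussians of $\cG^-_\ell$. The argument $U^+_{k\ell}$ depends on them only through $Q_{k\ell}$. Its mean derivative in $Q_{k\ell}$ is $(\bar\alpha^+_{k\ell}-\bar\alpha^+_{k\ell})/(1-\bar\alpha^+_{k\ell})=0$, so \eqref{eq:stein} gives the claim for $\cG^+_\ell$.

Now let $B_t$ be in the list of $\cG^+_\ell$. Write $B_t=cP^0_\ell+B$ and $R^+_{k\ell}=c'P^0_\ell+Q$, with $(B,Q)$ Gaussian and independent of $P^0_\ell$. The argument $U^-_{k\ell}-\mu_{k+1,\ell}P^0_\ell$ is orthogonal to $P^0_\ell$ by \eqref{eq:mu}. It is a function of $Q$ and $\Theta=(P^0_\ell,\Xi_{\ell+1},Q_{k+1,\ell+1})$, the last entry being absent for $\ell=2$. Its mean derivative in $Q$ is again zero, so it is orthogonal to $B$ by \eqref{eq:stein}. This proves the claim.

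Call $t$ forward on edge $\ell$ if it is in the list of $\cG^+_\ell$, and backward if it is in that of $\cG^-_\ell$. By the claim, on each edge the forward $A_t$ and the backward $B_t$ together form an orthonormal family. So do the forward $B_t$ and the backward $A_t$.

\medskip\noindent\emph{Step 3: the sample and the matrices.}
Draw standard Gaussian vectors $b_1,\dots,b_T$ of length $\max(N,p)$, independent of each other and of $\xi=(\xi_0,\dots,\xi_3)$. For a variable $A=h(\Xi_j,B_1,\dots,B_T)$ on edge $\ell$, define its sample $[A]\in\R^{n_\ell}$ by
\[
[A]_i=h(\xi_{j,i},b_{1,i},\dots,b_{T,i}).
\]
By Lemma~\ref{lem:lln}, for variables on one edge that involve the same $\Xi_j$,
\begin{equation}\label{eq:sample}
(\xi_j,[A],[A'],\dots)\Rightarrow(\Xi_j,A,A',\dots),\qquad\text{and so}\qquad\ip{[A],[A']}\to\E[AA'].
\end{equation}
In particular, an identity in $L^2$ holds for the samples up to $\approx$.

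By Step 2 and \eqref{eq:sample}, Lemma~\ref{lem:reflect} applies to the pairs $([A_t],[B_t])$, with $\cF_t=\sigma(\xi,b_1,\dots,b_t)$. Its matrices have the joint law with $\xi$ that the model prescribes, so we may take them to be the matrices of the model.\footnote{Formally, for each $N$, draw the auxiliary variables from their conditional law given $(\xi,\V_0,\V_1,\V_2)$. The proofs of Lemmas~\ref{lem:lln} and~\ref{lem:reflect} use only summable probability bounds at each $N$, so dependence between different $N$ does not matter.}
By linearity, $\V_\ell[A]\approx[\cG^+_\ell A]$ for each argument $A$ of $\cG^+_\ell$, and $\V_\ell\T[A]\approx[\cG^-_\ell A]$ for each argument of $\cG^-_\ell$. Thus
\begin{equation}\label{eq:products}
\V_\ell[Z^0_\ell]\approx[P^0_\ell],\qquad
\V_\ell[U^+_{k\ell}]\approx[R^+_{k\ell}],\qquad
\V_\ell\T[U^-_{k\ell}]\approx\mu_{k+1,\ell}\V_\ell\T[P^0_\ell]+[Q_{k+1,\ell}]\approx[R^-_{k+1,\ell}].
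\end{equation}

\medskip\noindent\emph{Step 4: comparison.}
We check, one line of \eqref{eq:true} and Algorithm~\ref{alg} at a time, that each vector is $\approx$ the sample of its SE variable and that each scalar tends to its SE value. This holds for $w^0$, $r^-_{0\ell}$ and $\gamma^-_{0\ell}$. There are four kinds of line.
\begin{itemize}[itemsep=0pt]
\item A product with $\V_\ell$ or $\V_\ell\T$ preserves distances, so \eqref{eq:products} applies.
\item The maps $\bS_\ell$ and $\phi_\out$ are Lipschitz. The denoisers are uniformly Lipschitz at the SE precisions, by Assumption~\ref{as:1} and \eqref{eq:lin}. All act coordinatewise, so at the SE precisions they send samples to samples.
\item Each $\alpha$ is the empirical mean of a derivative. The joint empirical law of its arguments, precisions included, converges weakly by induction and \eqref{eq:sample}. The derivative is bounded, and is almost surely continuous at the limit by Assumption~\ref{as:3}(b) or \eqref{eq:lin}. Hence $\alpha\to\bar\alpha$.
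\item The formulas for $u^\pm$ and $\gamma^\pm$ are linear, with coefficients continuous in $\alpha$ at $\bar\alpha\in(0,1)$.
\end{itemize}
The theorem now follows from \eqref{eq:sample}.
\end{proof}

\section{Empirical Convergence of the Limit}

\begin{lemma}\label{lem:limit}
Suppose $x_k\Rightarrow X_k$ for each $k$, and $\lim_k\limsup_N|x_k-x|=0$ almost surely. Then the law of $X_k$ converges in $W_2$ to the law of some $X$, and $x\Rightarrow X$.
\end{lemma}

\begin{proof}
Let $\nu_k$ be the law of $X_k$ and $\pi_N$ the empirical law of $x$. Almost surely,
\[
\epsilon_k:=\limsup_NW_2(\nu_k,\pi_N)\le\limsup_N|x_k-x|\to0 .
\]
Since $W_2(\nu_j,\nu_k)\le\epsilon_j+\epsilon_k$, the $\nu_k$ converge to some $\nu$. Then $\limsup_NW_2(\nu,\pi_N)\le W_2(\nu,\nu_k)+\epsilon_k\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
We use all lines of Algorithm~\ref{alg} except those that define $\alpha$ as an average. These lines hold at a fixed point. They also hold at the limit in Assumption~\ref{as:2}, because the denoisers are continuous at admissible precisions. Drop the index $k$. The precision updates give $\alpha^\pm_\ell=\gamma^\mp_\ell/(\gamma^+_\ell+\gamma^-_\ell)$. The message updates then give
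\[
\V_\ell\hat z_\ell=\frac{\gamma^+_\ell r^+_\ell+\gamma^-_\ell\V_\ell r^-_\ell}{\gamma^+_\ell+\gamma^-_\ell}=\hat p_\ell,
\qquad\text{so that}\qquad
\lambda_\ell:=\gamma^+_\ell(\hat p_\ell-r^+_\ell)=\gamma^-_\ell\V_\ell(r^-_\ell-\hat z_\ell).
\]
Also $\hat z_\ell=\bS_\ell\hat p_{\ell-1}$ by \eqref{eq:lin}, so the point is feasible for \eqref{eq:con}. With $\partial$ the Fr\'echet subdifferential, the first-order conditions for the denoisers read
\[
\V_0\T\lambda_0\in\partial F_\inn(\hat z_0),\qquad
\lambda_{\ell-1}=\bS_\ell\T\V_\ell\T\lambda_\ell\ \ (\ell=1,2),\qquad
-\lambda_2\in\partial F_\out(y,\cdot)(\hat p_2).
\]
These are the KKT conditions. They give $\V_0\T\lambda_0=\X\T\lambda_2$, and hence $0\in\partial F_\inn(\hat w)+\X\T\partial F_\out(y,\cdot)(\X\hat w)$.

\paragraph{Part (b).}
By Theorem~\ref{thm:se} and Assumption~\ref{as:2}, Lemma~\ref{lem:limit} applies to each precision. So every $\bar\gamma^\pm_{k\ell}$ converges, and the limits are admissible by Assumption~\ref{as:3}(a). The lemma also applies to $x_k=(w^0,r^-_{k0},\hat z_{k0})$, with
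\[
X_k=\big(W^0,\ R_k,\ g_0^+(R_k,\bar\gamma^-_{k0})\big),\qquad R_k=\mu_{k0}W^0+\sqrt{\tau_{k0}}\,B,
\]
where $B$ is an independent standard normal. Hence the moments $\E[W^0R_k]=\mu_{k0}\E(W^0)^2$ and $\E R_k^2=\mu_{k0}^2\E(W^0)^2+\tau_{k0}$ converge. So $\mu_{k0}\to\mu$ and $\tau_{k0}\to\tau$. (If $W^0=0$, then $\mu_{k0}=1$ for $k\ge1$.) By continuity of $g_0^+$, the last entry of $X_k$ tends to $g_0^+(\mu W^0+\sqrt\tau B,\bar\gamma)$. This identifies the limit law of $(w^0,\hat w)$.

\paragraph{Part (c).}
By part (a), $\V_0\hat w=\hat p_0$. Over the test point, $(x_\ts\T w^0,x_\ts\T\hat w)$ is therefore $\cN(0,\M_N)$, where $\M_N$ is the Gram matrix of $\diag(s_\ts)p^0_0$ and $\diag(s_\ts)\hat p_0$ under $\ip{\cdot,\cdot}$. Since $s_\ts$ is bounded, Theorem~\ref{thm:se} and Lemma~\ref{lem:limit} apply to $x_k=(\diag(s_\ts)p^0_0,\diag(s_\ts)\hat p_{k0})$. They show that $\M$ exists and that $\M_N\to\M$ almost surely.

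Now $\mathcal E_N=\Phi(\M_N)$, where $\Phi(\mathbf K)=\E\,\psi(\mathbf K^{1/2}B,D)$ and $B\sim\cN(0,\mathbf I_2)$ is independent of $D$. As $\psi$ is continuous with at most quadratic growth, $\Phi$ is continuous by dominated convergence. Thus $\mathcal E_N\to\Phi(\M)$ almost surely, and in mean under uniform integrability. The last assertion follows from $|\mathcal E_N|\le C(1+|w^0|^2+|\hat w|^2)$. \qed

\section{Special Cases}

This appendix is not needed for Theorem~\ref{thm:main}. It gives conditions under which the constants take the form printed in \cite{E}.

\begin{proposition}\label{prop}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\phi_\out(z,d)=z+d$ and $f_\out(y,z)=\rho(z-y)$, then $\mu=1$.
\item If $\liminf_k\tau_{k2}>0$, that is, the output message stays away from multiples of $P^0_2$, then $\tau>0$. If moreover neither $W^0$ nor $S_\tr S_\ts$ vanishes almost surely, then $\M\succ0$.
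\end{enumerate}
\end{proposition}

\begin{proof}
Let $\ell\in\{0,1\}$, and let $S$ be $S_\tr$ or $S^-_\MP$ accordingly. Put
\[
m=\mu_{k+1,\ell+1},\qquad
J=\frac{\bar\gamma^+_{k\ell}}{\bar\gamma^+_{k\ell}+S^2\bar\gamma^-_{k+1,\ell+1}},\qquad
K=\frac{S\bar\gamma^-_{k+1,\ell+1}}{\bar\gamma^+_{k\ell}+S^2\bar\gamma^-_{k+1,\ell+1}}.
\]
Then $\E J=\bar\alpha^-_{k\ell}<1$, so $S$ is not almost surely zero. By \eqref{eq:lin} and \eqref{eq:se},
\begin{align}
\hat P_{k\ell}-mP^0_\ell&=J\,(R^+_{k\ell}-mP^0_\ell)+KQ_{k+1,\ell+1},\label{eq:Phat}\\
(1-\bar\alpha^-_{k\ell})(U^-_{k\ell}-mP^0_\ell)&=(J-\E J)(R^+_{k\ell}-mP^0_\ell)+KQ_{k+1,\ell+1}.\label{eq:U}
\end{align}
Here $S$, $(P^0_\ell,R^+_{k\ell})$ and $Q_{k+1,\ell+1}$ are independent. So the two terms on the right of \eqref{eq:U} are orthogonal to each other and to $P^0_\ell$. Hence
\begin{equation}\label{eq:pass}
\mu_{k+1,\ell}=\mu_{k+1,\ell+1},\qquad \tau_{k+1,\ell}\ge\tau_{k+1,\ell+1}\,\E K^2 .
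\end{equation}
(If $P^0_\ell=0$, then $P^0_{\ell+1}=0$ and both factors $\mu$ equal 1.)

In case (a), $g_3^-(r,y,\gamma)=y+\prox_{\rho/\gamma}(r-y)$. Thus $U^-_{k2}-P^0_2$ is a function of $R^+_{k2}-P^0_2$ and $D$ alone, with mean derivative zero in the former. By \eqref{eq:stein} it is orthogonal to $P^0_2$. So $\mu_{k+1,2}=1$, and \eqref{eq:pass} gives $\mu=1$.

In case (b), the precisions have positive limits, so $\E K^2$ stays bounded away from zero. By \eqref{eq:pass}, so do $\tau_{k1}$ and $\tau_{k0}$ for large $k$. Finally, multiply \eqref{eq:Phat} for $\ell=0$ by $S_\ts$. Its last term is orthogonal to the term in $J$ and to $S_\ts P^0_0$. The Gram determinant of $S_\ts P^0_0$ and $S_\ts\hat P_{k0}$ is therefore at least
\[
\E S_\ts^2\cdot\E(W^0)^2\cdot\tau_{k+1,1}\,\E(S_\ts K)^2,
\]
which stays bounded away from zero. Hence $\det\M>0$.
\end{proof}

\end{document}
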